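# Minimal Latent Node Representations of Spatially Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially correlated noise in a linear dynamic network can be replaced by latent nodes driven by uncorrelated sources. This article asks how many latent nodes are needed when the transfer functions are rational, of unrestricted order. For $n$ agents, a dimension count at each frequency allows about $n-\sqrt n$. The true number is shown to be $n-1$ for almost every ARMA noise of any positive order. For moving average noise with a prescribed correlation graph, it is almost always at least the vertex cover number of the graph. For noise with $\delta$ states, it is almost always $n-1$ if and only if $n\le 2\delta+2$. The obstruction is rationality itself: analytic filters attain $n-\lfloor\sqrt n\rfloor$ on an open set of moving average spectra. In general, $r$ analytic latent nodes can be replaced by $2r-1$ rational ones, and this is sharp. Finally, saving $k$ latent nodes by adding links is shown to cost between $\frac13\binom k2$ and $\binom k2$ links, independently of $n$.

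## 1 Introduction

The moral graph of a linear dynamic network can be read from its inverse power spectral density matrix when the agents are driven by uncorrelated noise [1]. Veedu and Salapaka [2] treat correlated noise by attributing the correlations to latent nodes, which act on the agents through rational filters. Their reconstruction, a sparse plus low-rank decomposition, needs the latent nodes to be few. They consider representations with one latent node for each maximal clique of the correlation graph. This raises the question of how many latent nodes a given noise actually requires.

The question belongs to factor analysis. In the static case, the generic lower bound is Ledermann's [3]. Dynamic factor and errors-in-variables models are studied in [4,5,6]. There the corresponding bound is $n-\sqrt n$, obtained one frequency at a time [6]. Conditions that force $n-1$ factors are due to Reiersøl and Shapiro for real matrices, and to Ning, Georgiou, Tannenbaum and Boyd for complex ones; see [7]. They restrict the signs or phases of the entries of the matrix or its inverse.

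Algorithms for rational factor models fix the filter order in advance [8,9]. Zorzi and Sepulchre observe that filters longer than those of the data can reduce the number of factors [8, Remark 3.1]. To the author's knowledge, no generic lower bound beyond $n-\sqrt n$ was known when the order is free.

The first result of this article is that, for almost every ARMA noise, no choice of orders brings the number below $n-1$. This is also the most that any noise needs. The bound extends to moving average noise with an arbitrary correlation graph, and the state dimension at which it takes effect is found exactly. Next, rational filters are compared with analytic ones, and the largest possible gap is determined. Finally, the exchange between links and latent nodes is determined within a factor of three.

The lower bounds specialize a generic spectrum to one with a parity obstruction at zero frequency. Specialization is a standard way to exclude rational sections in algebraic geometry [10], and the use of a valuation on the real numbers is in the spirit of Monsky [11]. The proofs also use the Tutte matrix [12] and the two-bases argument of Anderson and Rubin [13].

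Section 2 states the problem and Section 3 recalls what counting gives. Sections 4, 5 and 6 treat rational filters, analytic filters and links, respectively. Section 7 concludes. The proofs are in the appendices.

*Notations:* $\mathbb T$ is the unit circle. $\mathcal F$ is the ring of real rational functions without poles on $\mathbb T$. $\mathcal O\supset\mathcal F$ is the ring of functions holomorphic near $\mathbb T$ with real Laurent coefficients. $X^*(z):=X(1/z)^T$. The rank of a matrix of functions is its normal rank. $X_U$ is the principal submatrix indexed by $U$. $\alpha(\mathcal G)$ is the independence number of a graph, so $n-\alpha(\mathcal G)$ is its vertex cover number. Throughout,

$$s:=\frac{z-1}{z+1},\qquad \sigma:=\frac{z-z^{-1}}4=\frac{s}{1-s^2}.$$

Thus $\mathbb R(z)=\mathbb R(s)$, and $z\mapsto1/z$ becomes $s\mapsto-s$. A scalar function is *even* if $f^*=f$ and *odd* if $f^*=-f$.

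## 2 System model

A *spectrum* is a matrix $\Phi=\Phi^*\in\mathcal F^{n\times n}$ that is positive definite on $\mathbb T$. A linear dynamic influence model (LDIM) is

$$x=Hx+e,$$

where $H\in\mathcal F^{n\times n}$ has zero diagonal, $I-H$ is invertible on $\mathbb T$, and $e$ has spectrum $\Phi_e$. The nonzero entries of $H$ are the *links*. The *topology* is the undirected graph that they form. The *correlation graph* joins $i\ne j$ when $(\Phi_e)_{ij}\neq0$.

An $\mathcal L$-transformation [2] writes $e=\tilde e_o+F\tilde e_h$, with $n$ private sources and $L$ latent sources, all mutually uncorrelated. Once the spectral factors of the latent sources are absorbed into $F$, this reads

$$\Phi_e=D+FF^*,\qquad D\text{ diagonal and positive definite on }\mathbb T. \tag{1}$$

Conversely, every decomposition (1) defines a network with $L$ latent nodes and the same observed spectrum.

**Definition 1.** $\ell(\Phi_e)$ is the least $L$ for which (1) holds with $F\in\mathcal F^{n\times L}$. Likewise, $\ell_a(\Phi_e)$ is the least $L$ for which it holds with $F\in\mathcal O^{n\times L}$.

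**Problem.** Determine $\ell(\Phi_e)$ for typical noise, and compare it with $\ell_a(\Phi_e)$.

**Remark 1.** The clique count in [2] sets aside cancellations between latent nodes. Here they are allowed. The lower bounds below therefore also hold if cancellations are forbidden, or if $F$ must be causal.

## 3 Bounds from elimination and counting

The following spectral factorization theorem is used repeatedly [14]. If $R=R^*\in\mathcal F^{n\times n}$ is positive semidefinite on $\mathbb T$ and has rank $r$, then $R=WW^*$ for some $W\in\mathcal F^{n\times r}$.

**Lemma 1.** *Every spectrum $\Phi$ has $\ell(\Phi)\le n-1$. More generally, for $1\le k\le n$, it is the output spectrum of an LDIM with at most $\binom k2$ links and $\ell(\Phi_e)\le n-k$.*

The proof is in Appendix A.

Hermitian matrices of rank at most $L$ form a set of real dimension $n^2-(n-L)^2$, and the diagonal adds $n$ parameters. Thus (1) can hold at a generic Hermitian matrix only if

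$$L\ge n-\sqrt n. \tag{2}$$

Parameter counting gives more when the orders of $F$ and $D$ are tied to that of $\Phi_e$. In Definition 1, however, the number of parameters is unbounded, so a different argument is needed.

## 4 Latent nodes with rational filters

### 4.1 A motivating example

Let $\Phi=2I+\sigma J$, where

$$J=\frac13\begin{bmatrix}0&1&2&2\\-1&0&2&-2\\-2&-2&0&1\\-2&2&-1&0\end{bmatrix},\qquad J^2=-I.$$

At $z=e^{i\omega}$ the eigenvalues of $\Phi$ are $2\pm\frac12|\sin\omega|$, each double. Two factors therefore suffice at every frequency.

Suppose that $\Phi-D$ has rank at most two, with $D$ diagonal, rational and even. The functions $y_i=3(2-D_{ii})/\sigma$ are odd. The minor on rows $1,2,3$ and columns $1,2,4$ gives

$$y_1y_2+9+4(y_2-y_1)=0.$$

The even and odd parts vanish separately, so $y_1=y_2$ and $y_1^2=-9$. No odd rational function satisfies this. Hence $\ell(\Phi)=3$.

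This spectrum is special, since its cross-spectra vanish at $z=1$. The next subsection shows that one such member constrains almost every member of a family.

### 4.2 From one member to almost all

**Definition 2.** A *family* is a matrix $\Phi_\theta=P(\theta,s)/p(\theta,s)$, $\theta\in\mathbb R^N$, with $\Phi_\theta^*=\Phi_\theta$, where $P$ is a real polynomial matrix and $p$ is a real polynomial. A parameter $\theta^0$ is a *base point with slope $J$*, for a real skew-symmetric $J$, if $p(\theta^0,\cdot)\not\equiv0$ and

$$(\Phi_{\theta^0})_{ij}=J_{ij}s+O(s^2)\qquad(i\ne j).$$

Let $\Bbbk$ be the field generated by $\theta^0$ and the coefficients of $P$ and $p$. A parameter $\theta$ is *generic* if its coordinates are algebraically independent over $\Bbbk$.

The matrix $\Phi_{\theta^0}$ need not be a spectrum. Since $\Bbbk$ is countable, the non-generic parameters lie in countably many algebraic hypersurfaces. Below, "almost every" refers to Lebesgue measure on the parameters that give a spectrum.

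A *valuation* on a field maps its nonzero elements to an ordered abelian group, with $v(fg)=v(f)+v(g)$ and $v(f+g)\ge\min\{v(f),v(g)\}$. By convention $v(0)=\infty$. The ring $\{v\ge0\}$ modulo the ideal $\{v>0\}$ is the *residue field*.

**Lemma 2.** *For generic $\theta$ there is a valuation $v$ on $\mathbb R(s)$, zero on $\Bbbk\setminus\{0\}$, such that:*

1. *$v(f)\ne0$ for every odd $f$;*
2. *if $(\Phi_{\theta^0})_{ij}=cs+O(s^2)$, then $v\big((\Phi_\theta)_{ij}/s-c\big)>0$.*

Let $\kappa(J)$ be the largest nullity of a principal submatrix of $J$.

**Proposition 3.** *If a family has a base point with slope $J$, then for every generic $\theta$ and every diagonal $D$ with even entries in $\mathbb R(s)$,*

$$\operatorname{rank}(\Phi_\theta-D)\ge n-\kappa(J).$$

Both are proved in Appendix B. When $F$ is rational, the matrix $D=\Phi_e-FF^*$ in (1) is rational and even. Hence $\ell(\Phi_\theta)\ge n-\kappa(J)$.

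### 4.3 The vertex cover bound

For a graph $\mathcal G$ on $n$ nodes and $d\ge1$, consider the moving average spectra

$$\Phi=\sum_{|j|\le d}R_jz^{-j},\qquad R_{-j}=R_j^T, \tag{3}$$

where $(R_j)_{ab}=0$ for distinct non-adjacent $a,b$. The remaining entries are the parameters.

**Theorem 4.**

*(a) Almost every spectrum (3) satisfies $\ell(\Phi)\ge n-\alpha(\mathcal G)$. If $\mathcal G$ is a disjoint union of cliques, equality holds almost everywhere.*

*(b) Let $a=I+\sum_{j=1}^{d_1}A_jz^{-j}$ and $b=\sum_{j=0}^{d_2}B_jz^{-j}$ be $n\times n$, with $d_1+d_2\ge1$. Almost every ARMA spectrum $\Phi=a^{-1}bb^*(a^*)^{-1}$ satisfies $\ell(\Phi)=n-1$.*

The proof is in Appendix C.

**Remark 2.** Suppose $\mathcal G$ has $q$ maximal cliques of size at least two. If $q<n-\alpha(\mathcal G)$, the class $\mathcal L_q$ of [2] is empty for almost every spectrum (3). Noise that is actually generated by a few latent nodes lies in the exceptional null set.

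**Remark 3.** Proposition 3 uses only rank, so it also applies to the polynomial lifting of [2], with private sources uncorrelated with the monomials. A lifting of $\mu$ sources to degree $\nu$ has $\binom{\mu+\nu}{\nu}-1$ nonconstant monomials. For almost every spectrum (3), this number must be at least $n-\alpha(\mathcal G)$.

### 4.4 The threshold in the state dimension

White noise is excluded from Theorem 4, so it is natural to ask how much dynamics is needed. Consider the spectra with $\delta$ states,

$$\Phi=R+Z+Z^*,\qquad Z=C(zI-A)^{-1}B, \tag{4}$$

parametrized by $R=R^T$, $B$, $C$ and a stable $A\in\mathbb R^{\delta\times\delta}$.

**Theorem 5.** *Almost every spectrum (4) has $\ell(\Phi)=n-1$ if and only if $n\le2\delta+2$. Moreover, if $k\ge1$ and $n\ge k\delta+\binom{k+1}2$, then $\ell(\Phi)\le n-k$ on a nonempty open set of parameters.*

The proof is in Appendix D.

## 5 Latent nodes with analytic filters

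Filters in $\mathcal O$ have exponentially decaying impulse responses, but need not have finitely many states. With them the bound (2) is attained.

**Theorem 6.** *Let $n\ge2$, $d\ge1$, and let $\mathcal G$ be complete. There is a nonempty open set of spectra (3) on which $\ell_a(\Phi)\le n-\lfloor\sqrt n\rfloor$. Almost everywhere on this set,*

$$\ell_a(\Phi)=n-\lfloor\sqrt n\rfloor,\qquad \ell(\Phi)=n-1.$$

The proof is in Appendix E.

**Remark 4.** Truncating these analytic filters gives rational models with $n-\lfloor\sqrt n\rfloor$ latent nodes, whose error decays geometrically with the order. Theorem 4 does not prevent such approximation. It says that, almost always, no finite order makes the error zero.

The next theorem gives the worst case over all spectra.

**Theorem 7.** *Every non-diagonal spectrum satisfies*

$$\ell_a(\Phi)\le\ell(\Phi)\le2\ell_a(\Phi)-1.$$

*For each $r\ge1$, some first-order moving average spectrum on $2r$ nodes has $\ell_a=r$ and $\ell=2r-1$.*

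The proof is in Appendix F.

## 6 Exchanging latent nodes for links

In topology identification, only the output spectrum $\Phi_x$ is given. Its correlations may be explained partly by links and partly by latent nodes. Lemma 1 uses $\binom k2$ links and $n-k$ latent nodes. The count (2) would allow no links at all for $k\le\sqrt n$. With rational filters, Lemma 1 is optimal within a factor of three for every $n$ and $k$.

**Theorem 8.** *Let $\Phi_x$ or $\Phi_x^{-1}$ have the form (3), with $\mathcal G$ complete. For almost every choice of parameters, the following holds. If an LDIM with output spectrum $\Phi_x$ has $m$ links, a topology with $c$ components, and $\ell(\Phi_e)\le n-k$ with $k\geq1$, then*

$$\binom k2\le 2m+n-c\le3m.$$

The proof is in Appendix G.

## 7 Conclusion

For typical ARMA noise, an exact representation by latent nodes with rational filters needs $n-1$ of them, whatever the filter orders. The state dimension at which this begins and the worst gap to analytic filters were found exactly. Three quantities remain undetermined: the typical values of $\ell$ for a general correlation graph, its least typical value when $n>2\delta+2$, and the best constant in Theorem 8.

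## Appendix A. Proof of Lemma 1

Choose $\varepsilon>0$ such that $\Phi-\varepsilon I$ is a spectrum. Its leading principal minors are positive on $\mathbb T$. Gaussian elimination and scalar spectral factorization therefore give $\Phi-\varepsilon I=WW^*$, with $W\in\mathcal F^{n\times n}$ lower triangular.

Let $W_1$ consist of the first $n-k$ columns. Then $\Phi-W_1W_1^*=\operatorname{diag}(\varepsilon I_{n-k},\Sigma)$ for a $k\times k$ spectrum $\Sigma$. Elimination in $\Sigma$ gives a strictly lower triangular $H$ over $\mathcal F$, supported on the last $k$ nodes, such that

$$D=(I-H)(\Phi-W_1W_1^*)(I-H)^*$$

is diagonal. Thus $\Phi_e=(I-H)\Phi(I-H)^*$ satisfies (1) with $F=(I-H)W_1$. For $k=1$, $H=0$. ∎

## Appendix B. Proofs of Lemma 2 and Proposition 3

*Lemma 2.* Since $\theta$ is generic, $\Bbbk[\theta]\subset\mathbb R$ is a polynomial ring. The order of vanishing at $\theta^0$, that is, the lowest total degree in $\theta-\theta^0$, defines a valuation $v_0$ on $\Bbbk(\theta)$. By Chevalley's theorem, a valuation extends to every larger field [15]. Extend $v_0$ to $\mathbb R$, with value group $\Gamma$.

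Order $\Gamma\times\mathbb Z$ lexicographically, and put

$$v\Big(\sum_j a_js^j\Big)=\min_{a_j\ne0}\big(v_0(a_j),j\big).$$

The minimum is attained by exactly one term, so $v$ is additive on products. It extends to a valuation on $\mathbb R(s)$.

A nonzero even function is a quotient of polynomials in $s^2$, so the second coordinate of its value is even. A nonzero odd function is $s$ times an even one, so the second coordinate of its value is odd. This proves property 1.

For property 2, write

$$\frac{(\Phi_\theta-\Phi_{\theta^0})_{ij}}s=\frac{P_{ij}(\theta,s)\,p(\theta^0,s)-P_{ij}(\theta^0,s)\,p(\theta,s)}{s\,p(\theta,s)\,p(\theta^0,s)}.$$

As polynomials in $\theta$, all coefficients of the numerator vanish at $\theta^0$, and some coefficient of the denominator does not. So the quotient is zero, or its value has positive first coordinate. Finally, $(\Phi_{\theta^0})_{ij}/s-c$ lies in $\Bbbk(s)$ and vanishes at $s=0$. It is zero or has value $(0,j)$ with $j\ge1$. Adding the two gives property 2. ∎

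*Proposition 3.* Let $M=(\Phi_\theta-D)/s$. By Lemma 2, each off-diagonal entry $M_{ij}$ has nonnegative value and residue $J_{ij}$. Each $M_{ii}$ is odd, so the nodes split into

$$T=\{i:v(M_{ii})<0\},\qquad U=\{i:v(M_{ii})>0\}.$$

A skew-symmetric matrix has a nonsingular principal submatrix of size equal to its rank. Choose $W\subseteq U$ with $J_W$ nonsingular and $|W|\ge|U|-\kappa(J)$.

In $M_{T\cup W}$, divide each row $i\in T$ by $M_{ii}$. All entries now have nonnegative value, and their residues form

$$\begin{bmatrix}I&0\\ *&J_W\end{bmatrix}.$$

This matrix is nonsingular, because $\Bbbk$ embeds in the residue field. Hence $\operatorname{rank}M\ge|T|+|W|\ge n-\kappa(J)$. ∎

## Appendix C. Proof of Theorem 4

(a) Let $J$ be skew-symmetric and supported on the edges of $\mathcal G$, with edge entries algebraically independent over $\mathbb Q$. Then $\sigma J$ has the form (3), and gives a base point with slope $J$.

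Given a set $U$ of nodes, take a maximal matching inside $U$, and let $W$ be the set that it covers. The polynomial $\det J_W$ equals $1$ when the matching entries are set to $1$ and the others to $0$. So it is a nonzero polynomial, and $J_W$ is nonsingular by algebraic independence. By maximality, $U\setminus W$ is an independent set. Hence $\kappa(J)\le\alpha(\mathcal G)$, and Proposition 3 gives the bound.

For disjoint cliques, $\alpha(\mathcal G)$ is the number of components. Lemma 1, applied to each component, gives equality.

(b) Take $J$ as above for the complete graph, so that $\kappa(J)\le1$. Scale it so that $I\pm\sigma J$ are positive definite on $\mathbb T$. By the matrix Fejér–Riesz theorem,

$$I+\sigma J=b_0b_0^*,\qquad I-\sigma J=g^*g,$$

where $b_0$ and $g$ are real matrix polynomials of degree at most one in $z^{-1}$, and $G_0=g(\infty)$ is invertible.

If $d_2\ge1$, take $a=I$ and $b=b_0$. Otherwise take $a=G_0^{-1}g$ and $b=G_0^{-1}$, which gives $(I-\sigma J)^{-1}$. In both cases the spectrum is $I+sJ+O(s^2)$. Proposition 3 and Lemma 1 finish the proof. ∎

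## Appendix D. Proof of Theorem 5

*The case $n\le2\delta+2$.* A denominator for (4) is

$$\det\big((1+s)I-(1-s)A\big)\,\det\big((1-s)I-(1+s)A\big).$$

It equals $4^\delta$ at $A=-I$, so this value of $A$ is allowed in a base point. There $Z=\frac12(1-s)X$ with $X=CB$, and

$$\Phi=R+\tfrac12(X+X^T)+\tfrac s2(X^T-X).$$

Every skew-symmetric $J'$ of rank at most $2\delta$ equals $\frac12(X^T-X)$ for some $X$ of rank at most $\delta$. Hence the family contains $R'+sJ'$ for every such $J'$ and every symmetric $R'$.

Take $J$ with $\kappa(J)\le1$, as in Appendix C. If $n\le2\delta+1$, then $\operatorname{rank}J\le2\delta$, since the rank is even. So $sJ$ gives a base point, and Proposition 3 applies.

If $n=2\delta+2$, write

$$J=\begin{bmatrix}J'&b\\-b^T&0\end{bmatrix},\qquad \Phi_{\theta^0}=\begin{bmatrix}sJ'&-b\\-b^T&0\end{bmatrix},\qquad\Theta=\operatorname{diag}(1,\dots,1,s).$$

The block $J'$ has odd size $2\delta+1$, so $\Phi_{\theta^0}$ belongs to the family. Moreover, $\Theta\Phi_{\theta^0}\Theta^*=sJ$. Apply Proposition 3 to the family $\Theta\Phi_\theta\Theta^*$ and the even diagonal matrix $\Theta D\Theta^*$.

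In both cases $\operatorname{rank}(\Phi_\theta-D)\ge n-1$ for generic $\theta$. By Lemma 1, $\ell=n-1$.

*The open set.* Let $n\ge k\delta+\binom{k+1}2$. For a constant symmetric $\Pi$ and a constant diagonal $D$, form the matrix of the positive real lemma,

$$M=\begin{bmatrix}\Pi&B\\B^T&R-D\end{bmatrix}-\begin{bmatrix}A\\C\end{bmatrix}\Pi\begin{bmatrix}A\\C\end{bmatrix}^T.$$

Put $G=[\,C(zI-A)^{-1}\;\;I\,]$. Since $G\begin{bmatrix}A\\C\end{bmatrix}=zC(zI-A)^{-1}$, the terms in $\Pi$ cancel, and $GMG^*=\Phi-D$.

For $\xi\in\mathbb R^\delta$ and $y\in\mathbb R^k$, let $u(\xi,y)\in\mathbb R^n$ list all the forms $y_a$, $y_a+y_b$ $(a<b)$ and $y_a+\xi_j$, padded with zeros. The subspace $\mathcal N=\{(\xi,u(\xi,y))\}$ has dimension $\delta+k$. Set $A=0$, $C=0$ and $D=I$. Choose $\Pi,B,R$ so that $M$ is the orthogonal projector onto $\mathcal N^\perp$.

Partition $M$ along $\mathcal N^\perp\oplus\mathcal N$, and consider the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$. It vanishes at the chosen point. Its derivative in the direction $(\dot\Pi,\dot D)$ is the quadratic form

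$$\xi^T\dot\Pi\xi-\sum_i\dot D_{ii}\,u_i(\xi,y)^2.$$

Every quadratic form in $(\xi,y)$ arises in this way. By the implicit function theorem, for all nearby $(A,B,C,R)$ there are nearby $(\Pi,D)$ for which the Schur complement is zero. Then $M=VV^T$, where $V$ has $n-k$ columns, and (1) holds with $F=GV$.

For $k=2$ the hypothesis reads $n\ge2\delta+3$. This proves the "only if" part. ∎

## Appendix E. Proof of Theorem 6

Let $k=\lfloor\sqrt n\rfloor$ and $L=n-k$, so that $L\ge k(k-1)$. Let $E$ be the $k\times L$ matrix with columns $\mathbf e_a+\mathbf e_b$ and $\mathbf e_a+z\mathbf e_b$ for each $a<b$, followed by zero columns. Here the $\mathbf e_a$ are unit vectors. The spectrum

$$\Phi^0=\begin{bmatrix}2I_L&E^*\\E&I_k+EE^*\end{bmatrix}$$

is a first-order moving average.

Let $\mathcal B$ be the real Banach algebra of functions that are continuous on $\frac12\le|z|\le2$, holomorphic inside, and have real Laurent coefficients, with the supremum norm. Let $\mathcal B_+$ consist of its even elements. The map $(f,g)\mapsto f+z^{-1}g$ is a bounded bijection from $\mathcal B_+^2$ to $\mathcal B$. Indeed, the preimage of $h$ is

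$$g=\frac{h-h^*}{z^{-1}-z},\qquad f=h-z^{-1}g,$$

and $g$ is holomorphic because $h-h^*$ vanishes at $z=\pm1$.

Let $\Delta$ be an $L\times L$ diagonal matrix whose first $k(k-1)$ entries vary in $\mathcal B_+$, the others being $1$. For $(\Phi,\Delta)$ near $(\Phi^0,I)$, put

$$W=\Phi_{11}-\Delta,\qquad Q=\Phi_{22}-\Phi_{21}W^{-1}\Phi_{12}.$$

At $(\Phi^0,I)$, $W=I$ and $Q=I$, and the derivative of $Q$ in $\Delta$ is $-E\dot\Delta E^*$. For $a<b$, its $(a,b)$ entry is $-(f+z^{-1}g)$, where $f,g$ are the two entries of $\dot\Delta$ attached to that pair. So the derivative of the above-diagonal entries of $Q$ is an isomorphism $\mathcal B_+^{k(k-1)}\to\mathcal B^{\binom k2}$.

By the implicit function theorem, every $\Phi$ near $\Phi^0$ has a $\Delta$ near $I$ for which $Q=Q^*$ is diagonal. Define $W^{-1/2}$ by the binomial series. Then (1) holds with

$$D=\operatorname{diag}(\Delta,Q),\qquad F=\begin{bmatrix}W\\\Phi_{21}\end{bmatrix}W^{-1/2},$$

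where $D$ is positive definite because it is close to $I$. Thus $\ell_a\le L$.

Evaluation at $z=i$ maps the parameters of (3) linearly onto the Hermitian matrices. Hence (2) gives $\ell_a\ge L$ almost everywhere. Theorem 4(a) gives $\ell=n-1$ almost everywhere. ∎

## Appendix F. Proof of Theorem 7

The Rado–Horn theorem [16] is used in the following form. A finite family of vectors can be split into two linearly independent subfamilies if every subfamily $X$ satisfies $|X|\le2\dim\operatorname{span}X$.

*The inequality.* Clearly $\ell_a\le\ell$. Let $\Phi=D+FF^*$ with $F\in\mathcal O^{n\times r}$ and $r=\ell_a(\Phi)\ge1$. Regard the rows $f_i$ of $F$ as vectors over the fraction field of $\mathcal O$. For $f\neq0$, the function $ff^*$ equals $\|f\|^2$ on $\mathbb T$ and is nonzero. So Gram matrices of independent vectors are invertible, and orthogonal projections exist.

For $i\neq j$, $f_if_j^*=\Phi_{ij}$ is rational. Let $T$ be the set of $i$ for which $f_if_i^*$ is rational, and let $U$ be its complement. Let the rows of $F_0$ be a basis chosen from $\{f_i:i\in T\}$, and let $\rho$ be their number. For $i\in U$, let $g_i$ be the component of $f_i$ orthogonal to these rows. Then

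$$g_ig_j^*=f_if_j^*-(f_iF_0^*)(F_0F_0^*)^{-1}(F_0f_j^*).$$

The subtracted term is rational. Hence $g_ig_j^*$ is rational exactly when $i\ne j$.

It is claimed that $|U|\le2(r-\rho)$. Otherwise, take a minimal $X\subseteq U$ with $|X|>2\dim V$, where $V=\operatorname{span}\{g_j:j\in X\}$, and pick $i\in X$. By minimality and the Rado–Horn theorem, the vectors indexed by $X\setminus\{i\}$ split into two independent families. Together they have at least $2\dim V$ members, so both are bases of $V$. Stack them as matrices $G_1$ and $G_2$. Then

$$g_ig_i^*=(g_iG_2^*)(G_1G_2^*)^{-1}(G_1g_i^*),$$

with value $0$ if $V=0$. Every entry on the right pairs two distinct indices, so $g_ig_i^*$ is rational. This contradiction proves the claim.

Define $D'$ by keeping $D_{ii}$ for $i\in T$ and replacing it by a small constant $\varepsilon>0$ for $i\in U$. Then $D'$ has entries in $\mathcal F$, and $\Phi-D'=FF^*+(D-D')$ is positive semidefinite on $\mathbb T$. Its rows indexed by $T$ have rank at most $\rho$. By spectral factorization,

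$$\ell(\Phi)\le\rho+|U|\le2r-\rho.$$

This suffices if $\rho\ge1$. If $\rho=0$, the nodes of $T$ are isolated in the correlation graph. Lemma 1, applied to $\Phi_U$, then gives $\ell(\Phi)\le|U|-1\le2r-1$.

*Sharpness.* For $Q\in SO(2r)$, put

$$J=Q\begin{bmatrix}0&I_r\\-I_r&0\end{bmatrix}Q^T,\qquad S=Q\begin{bmatrix}I_r&0\\0&-I_r\end{bmatrix}Q^T.$$

For each set $W$ of even size, some signed permutation in $SO(2r)$ makes $J$ pair the nodes of $W$ among themselves. Hence $\det J_W$ is a nonzero analytic function on the connected manifold $SO(2r)$. Fix a $Q$ at which all these minors are nonzero. Then $\kappa(J)\le1$.

Consider the family $\Phi_\theta=2I+X$ with $X=\theta S+\sigma J$. It has the base point $\theta^0=0$, with slope $J$. Since $S^2=I$, $J^2=-I$ and $SJ=-JS$,

$$X^2=g^2I,\qquad g(e^{i\omega})=\sqrt{\theta^2+\tfrac14\sin^2\omega}.$$

For $0<\theta<1$, $g\in\mathcal O$ and $0<g<2$ on $\mathbb T$, so $\Phi_\theta$ is a spectrum. By Proposition 3 and Lemma 1, $\ell(\Phi_\theta)=2r-1$ for all but countably many such $\theta$.

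Since $X$ has trace zero, $Y=X+gI$ is positive semidefinite of rank $r$ on $\mathbb T$. Let $V$ consist of the first $r$ columns of $Q$. Then $V^TYV=(g+\theta)I_r$ has the same rank as $Y$, so $Y=YV(V^TYV)^{-1}V^TY$. Therefore

$$\Phi_\theta=(2-g)I+FF^*,\qquad F=\frac{YV}{\sqrt{g+\theta}}\in\mathcal O^{2r\times r}.$$

Hence $\ell_a\le r$. Whenever $\ell=2r-1$, the inequality already proved forces $\ell_a=r$. ∎

## Appendix G. Proof of Theorem 8

Write $\Phi_\theta$ for the matrix (3). Take the base point $\sigma J$, where the $\binom n2$ entries of $J$ above the diagonal are algebraically independent over $\mathbb Q$. Let $\theta$ be generic, let $v$ be given by Lemma 2, and let $\Omega$ be the residue field. The matrix $M=\Phi_\theta/s$ has residue $J$, including on the diagonal. The entries of $J$ remain algebraically independent in $\Omega$.

Given the LDIM and a decomposition (1) with at most $n-k$ columns, put $S=(I-H)^{-1}D(I-H^*)^{-1}$. Both $\Phi_x-S$ and $\Phi_x^{-1}-S^{-1}$ have rank at most $n-k$. Let $X=S/s$ if $\Phi_\theta=\Phi_x$, and $X=S^{-1}/s$ if $\Phi_\theta=\Phi_x^{-1}$. The subspaces $\{(u,Mu)\}$ and $\Lambda=\{(u,Xu)\}$ of $\mathbb R(s)^{2n}$ then share a subspace $K$ of dimension $k$.

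*Step 1: reducing subspaces.* For a subspace $V$, let $\bar V$ consist of the residues of those vectors of $V$ whose entries have nonnegative value. Take a basis matrix of $V$. Multiply it on the right by the inverse of a maximal square submatrix whose determinant has least value. By Cramer's rule, the new basis has entries of nonnegative value, and it contains an identity submatrix. Its residue is therefore a basis of $\bar V$.

Thus $\dim\bar V=\dim V$. Also, if $V$ has a basis over a subfield $E$, then $\bar V$ has a basis over the residue field of $E$.

*Step 2: the parameters that survive.* The matrix $X$ is block diagonal along the components of the topology. Consider a component with $n_a$ nodes and $m_a$ links. Its block has entries in the field $E_a$ generated over $\mathbb Q$ by its $2m_a$ functions $H_{ij},(H_{ij})^*$ and by $n_a$ nonzero odd functions. These are $D_{ii}/s$ in the first case and $sD_{ii}$ in the second.

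Let $y$ be one of the odd functions, so that $v(y)\ne0$. Suppose $t_1,\dots,t_j\in E_a$ have algebraically independent residues. Every nonzero polynomial in them over $\mathbb Q$ has value zero. The nonzero terms of a sum $\sum_ip_i(t)y^i$ therefore have distinct values and cannot cancel. So $y,t_1,\dots,t_j$ are algebraically independent, and $j\le2m_a+n_a-1$.

Apply Step 1 to each component. It follows that $\bar\Lambda$ has a basis over a field $\Omega_0\subseteq\Omega$ of transcendence degree at most $2m+n-c$ over $\mathbb Q$.

*Step 3: counting.* The space $\bar K$ is a $k$-dimensional subspace of the $n$-dimensional space $\bar\Lambda$. In echelon form, it has a basis over a field $\Omega_1$ obtained by adjoining $k(n-k)$ elements to $\Omega_0$. Also $\bar K\subseteq\{(u,Ju)\}$. Hence there is an $n\times k$ matrix $U$ of rank $k$ such that both $U$ and $JU$ have entries in $\Omega_1$.

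Complete $U$ to an invertible matrix $T$ over $\Omega_1$. The skew-symmetric matrix $T^TJT$ has its first $k$ rows and columns in $\Omega_1$. Adjoining its remaining $\binom{n-k}2$ entries gives a field that contains all entries of $J$. Therefore

$$\binom n2\le(2m+n-c)+k(n-k)+\binom{n-k}2,$$

which is $\binom k2\le2m+n-c$. A graph with $n$ nodes and $c$ components has at least $n-c$ edges, so $n-c\le m$. ∎
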